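# SHARP LIMITS OF THE DENSITY-WEIGHTED CONDITIONAL MARGINAL TEST IN HIGH DIMENSIONAL QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The conditional marginal test of Tang, Wang, Wang and Pan (2022) handles heteroscedastic errors through a density-weighted projection, and was stated to be asymptotically sharp. We determine how far this claim holds. We consider bounded covariates, a fixed number of protected covariates, $d\to\infty$ markers with $\log d=o(n^{1/4})$, and weights that are known or accurately estimated. We first give a counterexample to the stated power theorem, in which the test with known weights has power tending to zero against a fixed effect. Let $\kappa$ bound the ratio of conditional densities at the quantile, and let $R$ bound the canonical correlation between markers and protected covariates. We find an explicit curve $R^*(\kappa)$. Below it, the test detects effects of fixed sparsity at the rate $(\log d/n)^{1/2}$. Above it, there are models in which no multiple of that rate is detected. For $R=0$ and one active marker we obtain the exact worst-case detection constant. It is minimax if and only if $\kappa\le 7+4\sqrt3$, and finite if and only if $\kappa<17+12\sqrt2$. Finally, we prove a lower bound for all tests against one active marker, and show that a change of projection attains it.

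*Key words and phrases:* Conditional marginal regression, Detection boundary, Heteroscedasticity, Kantorovich inequality, Maximal score statistic.

## 1. Introduction

Association studies often ask whether any of a large set of markers $X$ affects a quantile of a response $Y$, once a few protected covariates $Z$ are controlled. One reason to use quantile regression here is that the spread of $Y$ may depend on the covariates. Another feature of such studies is that $Z$ is usually correlated with $X$. It is therefore useful to know how much heteroscedasticity and correlation a test can tolerate.

Tang et al. (2022) proposed the maximum of $d$ squared conditional marginal rank scores. Let $f$ be the conditional density of the response at the quantile of interest. They replace each marker by its least squares residual on $fZ$, and refer to Park and He (2017) for similar projections. They derived a Gumbel limit under the null hypothesis. Their Theorem 2 gives power tending to one under local alternatives of order $(\log d/n)^{1/2}$, and they concluded that the test is asymptotically sharp.

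Later work has gone in other directions. Chen et al. (2024) developed a sum-type test for dense alternatives. Zhao et al. (2025) combined it with the unweighted maximum, for errors independent of the covariates. Jacobson et al. (2026) gave heteroscedastic Wald and rank score tests for linear hypotheses on a prespecified set of coefficients. To our knowledge, the worst-case power of the weighted maximum has not been determined.

In this paper, we show that the weighted projection can remove the signal along with the nuisance effect, so that the power theorem fails as stated. We locate the boundary between the pairs $(\kappa,R)$ for which this can happen and those for which it cannot. We also compute the exact loss when $R=0$. These are our main results. They rest on two sharp inequalities for the projection, whose extremal cases have three density levels.

The inequalities are related to the Kantorovich inequality, to the least squares efficiency bounds of Bloomfield and Watson (1975), and to the positivity criterion for Jordan products in Strang (1962). We prove them by the standard device of Lagrange multipliers for quadratic constraints. To obtain a benchmark, we also find the best detection constant over all tests. This part combines two known ideas: the efficient quantile score of Newey and Powell (1990), and the truncated likelihood ratio method for sparse detection (Ingster et al., 2010; Arias-Castro et al., 2011).

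Section 2 states the results, Section 3 illustrates them numerically, and Section 4 discusses their scope. All proofs follow in the Supplementary Materials.

## 2. Limits of the conditional maximum-score test

### 2.1 Model settings

We observe $n$ independent copies of $(Y,W)$, where $W=(Z^\top,X^\top)^\top\in\mathbb R^{q+d}$ and
$$Y=Z^\top\alpha+X^\top\beta+\varepsilon,\qquad P(\varepsilon<0\mid W)=\tau .$$
The quantile level $\tau\in(0,1)$ and the significance level $\gamma\in(0,1)$ are fixed. The null hypothesis is $\beta=0$. Write $\langle g,h\rangle=E(gh)$ and $\|g\|^2=E(g^2)$. Let $f=f(W)$ be the conditional density of $\varepsilon$ at zero, and let $\lambda_n=(\log d/n)^{1/2}$.

The model may depend on $n$, but the constants $a>0$, $\kappa\ge1$, $R\in[0,1)$ and $K\ge1$ below do not.

**B1.** The dimension $q$ is fixed, $Z_1=1$, $d\to\infty$ and $\log d=o(n^{1/4})$. The coordinates of $W$ are bounded by $K$, with $EX_j=0$ and $EX_j^2=1$. The eigenvalues of $E(ZZ^\top)$ and $E(XX^\top)$ lie in $[1/K,K]$.

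**B2.** The conditional density of $\varepsilon$ and its derivative are bounded by $K$, and $a\le f\le\kappa a$.

**B3.** For all vectors $b$ and $c$, $|\langle X^\top b,Z^\top c\rangle|\le R\,\|X^\top b\|\,\|Z^\top c\|$.

**B4.** We have $1/f=W^\top\theta$ for some $\theta$. The test uses weights $\hat f_i=1/(W_i^\top\hat\theta)$, and $\epsilon_n=\|\hat\theta-\theta\|_1$ satisfies $\epsilon_n\log d=o_p(1)$.

*Known weights* means $\hat\theta=\theta$. This is the case in which Tang et al. (2022) present their statistic. Their condition A4 makes $1/f$ linear in $W$. Their quotient estimator has the form in B4, with $\hat\theta$ a difference quotient of two penalized fits.

Suppose those fits have $\ell_1$ error $O_p[\{\log(d\vee n)/n\}^{1/2}]$, as in Belloni and Chernozhukov (2011), and the coefficient path has third derivative bounded in $\ell_1$. Then a bandwidth of order $n^{-1/5}$ gives B4 when $\log d=o(n^{1/5})$. The labels A1–A5 refer throughout to the accepted manuscript of Tang et al. (2022).

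### 2.2 The test statistic and its drift

Let $\hat\alpha$ be the $\tau$th regression quantile of $Y$ on $Z$. Put $\psi(t)=\tau-I(t<0)$ and $\hat\psi_i=\psi(Y_i-Z_i^\top\hat\alpha)$. Let $\hat u_{ij}$ be the residuals from the least squares regression of $X_{ij}$ on $\hat f_iZ_i$. The statistic $T_{n,1}(\tau)$ of Tang et al. (2022) is
$$T_n=\max_{j\le d}S_j^2,\qquad S_j=\frac{\sum_i\hat u_{ij}\hat\psi_i}{\{\tau(1-\tau)\sum_i\hat u_{ij}^2\}^{1/2}}. \tag{2.1}$$
The test rejects when $T_n$ exceeds
$$t_n=2\log d-\log\log d-\log\pi-2\log\log\{1/(1-\gamma)\}.$$

Let $\Pi$ be the orthogonal projection in $L^2$ onto the span of $fZ_1,\dots,fZ_q$, and put $u_j=X_j-\Pi X_j$. Lemma 1 in Section S2 shows that under local alternatives the drift of $S_j$ is
$$\frac{\sqrt n\,\langle u_j,fX^\top\beta\rangle}{\{\tau(1-\tau)\}^{1/2}\|u_j\|}. \tag{2.2}$$

Condition A5 is instead formulated with $\langle u_j,fu_l\rangle$ in place of $\langle u_j,fX_l\rangle$. The two agree when $X_l-u_l$ lies in the span of $Z$, as it does under homoscedasticity. In general $X_l-u_l$ lies in the span of $fZ$, and $\langle u_j,fX_j\rangle$ need not be positive.

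### 2.3 A counterexample

Let $G$ take the values $1,2,3$ with probabilities $1/4,1/2,1/4$, and set
$$(f_1,f_2,f_3)=(3-2\sqrt2,\ 1,\ 3+2\sqrt2),\qquad (z_1,z_2,z_3)=\tfrac12(-1-\sqrt2,\ 1,\ \sqrt2-1).$$
Let $X_1,\dots,X_d$ be uniform random signs. Let $\varepsilon_0$ have $\tau$th quantile zero and a smooth, compactly supported density that equals one near zero. All these variables are independent. Define
$$Z=(1,\ 1/f_G,\ X_1z_G)^\top,\qquad Y=\beta_1X_1+\varepsilon_0/f_G. \tag{2.3}$$
This is a location-scale model, and every marker is uncorrelated with $Z$.

**Theorem 1.** *Consider model (2.3), with $d\to\infty$ and $\log d=o(n^{1/4})$.*

*(i) If $\beta_1=b\lambda_n$ for any fixed real $b$, and the weights satisfy B4, then $P(T_n>t_n)\to\gamma$.*

*(ii) If the weights are known and $\beta_1\ne0$ is fixed and sufficiently small, then $P(T_n>t_n)\to0$.*

*When $\log d=o\{n^{1/4}/(\log n)^{3/4}\}$, the model in (i) satisfies A1–A4, and it satisfies A5 for all large $|b|$. Hence Theorem 2 of Tang et al. (2022) does not hold as stated.*

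### 2.4 Detection rate under the local alternative

Put $\kappa_\infty=17+12\sqrt2\approx33.97$, and define the continuous function
$$R^*(\kappa)=\begin{cases}2\sqrt\kappa/(1+\kappa),&1\le\kappa\le3+2\sqrt2,\\[2pt] (\kappa_\infty-\kappa)/(\kappa_\infty+\kappa),&3+2\sqrt2<\kappa\le\kappa_\infty,\\[2pt] 0,&\kappa>\kappa_\infty.\end{cases}$$

**Theorem 2.** *(i) Suppose that B1–B4 hold and $R<R^*(\kappa)$. There is a constant $C=C(\tau,a,\kappa,R,K)$ with the following property. If $\beta=\lambda_nb$, where $\|b\|_1$ is bounded and $\|b\|_2^2\ge C\|b\|_1>0$, then $P(T_n>t_n)\to1$.*

*(ii) Suppose that $R>R^*(\kappa)$, or that $R=R^*(\kappa)$ and $\kappa>3+2\sqrt2$. Then there is a location-scale model for which conclusions (i) and (ii) of Theorem 1 hold. It has $q=3$, its $1/f$ is linear in $Z$, and it satisfies B1–B3 for some $K$.*

If $b$ has $s_0$ nonzero entries, the signal condition in (i) follows from $\|b\|_2\ge C\sqrt{s_0}$. Thus the claimed rate holds throughout the region below the curve, and this region cannot be extended above it. Since $R^*(\kappa)<1$ for every $\kappa>1$, any amount of heteroscedasticity can defeat the test if the correlation is high enough.

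### 2.5 Detection constant

We now take $R=0$ and a single active marker. Put
$$b_0=\frac{\{2\tau(1-\tau)\}^{1/2}}{a},\qquad \sigma=\frac{1+\kappa}{2\sqrt\kappa},\qquad e(\kappa)=1-\sqrt\kappa\,\big(\sqrt{\sigma-1}-1\big)_+^2 .$$
Then $e(\kappa)=1$ for $\kappa\le7+4\sqrt3$, and $0<e(\kappa)<1$ for $7+4\sqrt3<\kappa<\kappa_\infty$. The two critical values correspond to $\sigma=2$ and $\sigma=3$.

**Theorem 3.** *Let $R=0$ and $\kappa<\kappa_\infty$. Suppose that $\beta$ has one nonzero entry $b\lambda_n$, with $b$ fixed.*

*(i) If $|b|>b_0/e(\kappa)$, then $P(T_n>t_n)\to1$ under B1–B4.*

*(ii) There is a model satisfying B1–B3 for some $K$, with $1/f$ linear in $Z$, in which $P(T_n>t_n)\to\gamma$ for every $|b|<b_0/e(\kappa)$ and all weights satisfying B4.*

### 2.6 An optimal test and a lower bound for all tests

Let $v_j=fX_j-\Pi(fX_j)$, so that $\|v_j\|^2=\min_cE\{f^2(X_j-Z^\top c)^2\}$. Define $\tilde S_j$ as in (2.1), using the residuals from the regression of $\hat f_iX_{ij}$ on $\hat f_iZ_i$. The modified test rejects when
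$$\max_j|\tilde S_j|>\Phi^{-1}\{1-\gamma/(2d)\}.$$
Put $\beta_j^*=\{2\tau(1-\tau)\}^{1/2}\lambda_n/\|v_j\|$.

**Theorem 4.** *Suppose that B1–B4 hold, with any $\kappa\ge1$ and $R<1$. Fix $\eta\in(0,1)$.*

*(i) Under the null hypothesis, the modified test has limiting size at most $\gamma$. Its power tends to one if $\beta$ has one nonzero entry $\beta_j=O(\lambda_n)$ with $|\beta_j|\ge(1+\eta)\beta_j^*$.*

*(ii) Keep the law of $W$ and the function $f$. There are an error law satisfying B2 for some $K$, a null distribution $P_0$, and alternatives $P_1,\dots,P_d$ with the following properties. Under $P_j$ the only nonzero entry of $\beta$ is $\beta_j=(1-\eta)\beta_j^*$. Every sequence of tests $\phi_n$ satisfies*
$$\min_jE_j\phi_n\le E_0\phi_n+o(1).$$

When $R=0$ we have $\|v_j\|\ge a$, with equality for $f\equiv a$. So $b_0$ is the minimax detection constant over models with $R=0$ and $a\le f\le\kappa a$. Theorems 2–4 give three regimes for the original test in this class.

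- For $\kappa\le7+4\sqrt3$, it attains the minimax constant.
- For $7+4\sqrt3<\kappa<17+12\sqrt2$, it loses exactly the factor $1/e(\kappa)$.
- For $\kappa\ge17+12\sqrt2$, no finite constant suffices.

## 3. Numerical illustration

Table 3.1 evaluates the two functions.

Table 3.1: Critical correlation, and the factor $e(\kappa)$ at $R=0$.

| $\kappa$ | 2 | 3 | 5.83 | 10 | 13.93 | 20 | 25 | 30 | 33.97 |
|---|---|---|---|---|---|---|---|---|---|
| $R^*(\kappa)$ | 0.94 | 0.87 | 0.71 | 0.55 | 0.42 | 0.26 | 0.15 | 0.06 | 0 |
| $e(\kappa)$ | 1 | 1 | 1 | 1 | 1 | 0.88 | 0.65 | 0.32 | 0 |

For an example with rational entries, take $G$ uniform in (2.3), with $(f_k)=(1,2,3)$ and $(z_k)=(2/3,1/3,4/9)$. Here $\kappa=3$ and $R\approx0.96$. The ratio $u_1/X_1$ takes the values $(1,1,-1)/3$. The quantity used in A5 is $\langle u_1,fu_1\rangle=2/9$, but the one that governs the drift is $\langle u_1,fX_1\rangle=(1+2-3)/9=0$. The marker is still detectable, since $\|v_1\|^2=1/6$.

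The heteroscedastic simulation of Tang et al. (2022, Case 3) has density ratio exactly $7+4\sqrt3$. Its canonical correlation is at least $(6/\pi)\arcsin(1/4)\approx0.48$, which is above the critical value $0.42$. This does not mean that the test fails for that design. It means that the test fails for some designs that are no more heteroscedastic and no more correlated.

## 4. Discussion

Orthogonality to $fZ$ removes the first-order effect of estimating $\alpha$, but it does not guarantee power. Multiplying the marker by the same weight before projecting gives the optimal constant against one active marker, and it needs no further estimation.

Our examples do not contradict the null results of Tang et al. (2022), or their results for homoscedastic errors. Theorem 1(ii) is proved only for known weights. Theorem 2 does not cover the curve $R=R^*(\kappa)$ itself when $\kappa\le3+2\sqrt2$. The exact worst-case constant of the original test for $0<R<R^*(\kappa)$ remains open.

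## Supplementary Materials

### S1. Two sharp inequalities

In this section $a\le f\le\kappa a$, and $x,z\in L^2$ satisfy
$$u=x-fz,\qquad \langle u,fz\rangle=0,\qquad |\langle x,z\rangle|\le R\|x\|\|z\|. \tag{S.1}$$
Under B3, this holds for $x=X^\top b$ and $fz=\Pi x$.

A *configuration* is an instance of (S.1) on three atoms of positive mass, with distinct values of $f$, and with $u\ne0$ and $z\ne0$. It is *blind* if $\langle u,fx\rangle=0$. The masses, and the pair $(x,z)$, may be rescaled freely.

Replacing $(f,z)$ by $(f/c,cz)$ leaves $u$ unchanged. In the proofs we therefore take $f\in[\kappa^{-1/2},\kappa^{1/2}]$. This is equivalent to
$$D:=2\sigma f-f^2-1\ge0 .$$

**Proposition 1.** *If $R<R^*(\kappa)$, then $\langle u,fx\rangle\ge c\,a\|x\|^2$ for some $c=c(\kappa,R)>0$. In the cases listed in Theorem 2(ii), a blind configuration exists.*

*Proof.* **Step 1: the inequality.** For $\kappa<\kappa_\infty$ we find $c_1$ and positive $c_2,c_3,c_4$, with $2(c_3c_4)^{1/2}/c_2=R^*$, such that pointwise
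$$Q:=fux-c_1fuz+c_2xz-c_3x^2-c_4z^2\ge0 . \tag{S.2}$$
Integrating, using (S.1), and minimizing over $\|z\|$ then gives
$$\langle u,fx\rangle\ge c_3\|x\|^2+c_4\|z\|^2-c_2R\|x\|\|z\|\ge c_3\{1-(R/R^*)^2\}\|x\|^2 .$$

First let $\kappa\le3+2\sqrt2$, so that $\sigma^2\le2$. Take $c_1=2\sigma-1/\sigma$, $c_2=1$ and $c_3=c_4=1/(2\sigma)$. Then $2(c_3c_4)^{1/2}/c_2=1/\sigma=R^*$. Substituting $x=u+fz$ gives
$$Q=(f-c_3)u^2-Duz+c_3Dz^2 .$$
This form is nonnegative, because $D\ge0$ and
$$4c_3(f-c_3)-D=(f-\sigma+1/\sigma)^2+(\sigma^2-1)(2-\sigma^2)/\sigma^2\ge0 .$$

Next let $3+2\sqrt2<\kappa\le\kappa_\infty$. Define $p$ and $t$ by $p+t(3\pm2\sqrt2)=\kappa^{\pm1/2}$. Then $0\le p<t$ and $p^2+6pt+t^2=1$, with $p=0$ only at $\kappa_\infty$. Take
$$c_1=2p+4t,\qquad c_2=(p+t)(3p+t),\qquad c_3=p,\qquad c_4=2p(p+t)^2 .$$
The number $\rho=2(c_3c_4)^{1/2}/c_2=2\sqrt2\,p/(3p+t)$ satisfies
$$\frac{1+\rho}{1-\rho}=\frac{t+(3+2\sqrt2)p}{t+(3-2\sqrt2)p}=\frac{\kappa_\infty}{\kappa},$$
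so $\rho=R^*$. Write $f=p+tF$ and $x=tw+2pz$, where $F\in[3-2\sqrt2,\,3+2\sqrt2]$. Expansion gives
$$Q=t^3\{Fw^2-(F^2+4F-1)wz+4F^2z^2\}. \tag{S.3}$$
The discriminant of the form in braces is
$$(F^2+4F-1)^2-16F^3=(F-1)^2(F^2-6F+1)\le0 .$$
This proves (S.2).

**Step 2: blind configurations for $\kappa>3+2\sqrt2$.** It suffices to treat $\kappa\le\kappa_\infty$ and $R=R^*$. Index the atoms by $y=1-\sqrt2,\ 1,\ 1+\sqrt2$, and set
$$f=p+ty^2,\qquad x=2(p+ty),\qquad z=1 .$$
Choose the masses $m$ so that $mf=\big((t+p)/2,\ t-p,\ (t+p)/2\big)$. Then $u=(p-t,\ p+t,\ p-t)$, and $mfu$ is proportional to $(1,-2,1)$. Both $z$ and $x$ are affine in $y$, so $\langle u,fz\rangle=\langle u,fx\rangle=0$.

It remains to compute the correlation. Since $1+(t-p)^2=2(t+p)^2$, we have
$$\|z\|^2=(t+p)\sigma+\frac{t-p}{t+p},\qquad \|x\|^2=\|u\|^2+\|fz\|^2=2(t+p)^2\|z\|^2 .$$
At each atom $F=y^2$ and $w=2y$. The braces in (S.3) therefore equal $-2y\{(y^2-2y)^2-1\}$, which is zero. Integrating $Q=0$ gives
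$$c_2\langle x,z\rangle=c_3\|x\|^2+c_4\|z\|^2=2(c_3c_4)^{1/2}\|x\|\|z\| .$$
So the correlation is exactly $R^*$.

**Step 3: blind configurations for $1<\kappa\le3+2\sqrt2$.** For small $h>0$, take
$$f=(\kappa^{-1/2},1,\kappa^{1/2}),\qquad z=(1,0,1),\qquad u=(h,1,-h),\qquad x=u+fz,$$
with masses $\big(\kappa^{1/2},\ h(\kappa^{1/2}-\kappa^{-1/2}-2h),\ \kappa^{-1/2}\big)$. Direct substitution gives $\langle u,fz\rangle=\langle u,fx\rangle=0$.

As $h\to0$, we have $\langle x,z\rangle\to2$ and $\|x\|^2\to2\sigma=\|z\|^2$. The correlation tends to $1/\sigma=R^*$, so it is below $R$ for small $h$. ∎

**Proposition 2.** *If $R=0$ and $\kappa<\kappa_\infty$, then $\langle u,fx\rangle\ge a\,e(\kappa)\|u\|\|x\|$. If also $\kappa>7+4\sqrt3$, a configuration attains equality.*

*Proof.* The inequality for $\kappa<7+4\sqrt3$ follows from the one for $\kappa=7+4\sqrt3$ with the same $a$. So assume $2\le\sigma<3$, and put
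$$s=\sqrt{\sigma+1},\qquad y=\sqrt{\sigma-1},\qquad r=s-1,\qquad c=\sigma+r,\qquad \mu=1-s/2>0 .$$
Since $c-\mu y^2=s^3/2$, we have the identity
$$fux+c(u^2-ux)+\frac rf(x^2-ux)-\mu(y^2u^2+x^2)=\frac{s^3}2u^2-\Big(c+\frac rf-f\Big)ux+\Big(\frac rf-\mu\Big)x^2. \tag{S.4}$$
The discriminant of the right side, multiplied by $f^2$, is
$$(f^2-cf-r)^2-2s^3f(r-\mu f)=-(f-r)^2D\le0 .$$
Hence (S.4) is nonnegative. By (S.1), both $u^2-ux=-fuz$ and $(x^2-ux)/f=xz$ integrate to zero. Therefore
$$\langle u,fx\rangle\ge\mu(y^2\|u\|^2+\|x\|^2)\ge(2-s)\,y\,\|u\|\|x\|. \tag{S.5}$$
In our normalization $a=\kappa^{-1/2}$. From $\sqrt\kappa=2/(s-y)^2$ and $s^2=y^2+2$, we obtain
$$\sqrt\kappa\,(2-s)y=1-\sqrt\kappa\,(y-1)^2=e(\kappa).$$
This proves the inequality, and it shows that $e(\kappa)>0$.

For equality, let $2<\sigma<3$. Put $J=s(2-s)/(2s-3)$, which lies in $(0,1)$, and $M=(1+J/y^2)/2$. Take $x=1$, $z=(1-u)/f$, and the following atoms.

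| $f$ | $\sigma-sy=\kappa^{-1/2}$ | $r$ | $\sigma+sy=\kappa^{1/2}$ |
|---|---|---|---|
| $u$ | $(r+y)/s$ | $1/s$ | $(r-y)/s$ |
| mass | $(M+J/y)/2$ | $1-M$ | $(M-J/y)/2$ |

The masses are positive, since $y>1$ and $2(M-J/y)=1-J+J(1-1/y)^2$. At each atom the discriminant vanishes and $s^3u=c+r/f-f$, so (S.4) is zero there. Substitution gives
$$\begin{aligned}s\,Eu&=1-(2-s)M+J=s/y^2,\\ s^2Eu^2&=1+2(s^2-s-1)M+2(s-1)J=s^2/y^2,\\ s\,Ez&=1-(s-1)y^2M-(s^2-s-1)J=0 .\end{aligned}$$
Thus (S.1) holds with $R=0$, and $y\|u\|=\|x\|$. Both steps of (S.5) are then equalities. ∎

### S2. Expansion of the scores

Write $\mathbb P_n$ for the sample mean. Write $P$ for the mean over a new observation, with all estimates held fixed. We use two standard tools.

**(T1)** Consider a VC-subgraph class with envelope $F\le M$, and let $U=\sup_g|(\mathbb P_n-P)g|$. Then $EU\le C\|F\|/\sqrt n$, where $C$ depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Each of the following holds with probability at least $1-e^{-x}$:
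$$U\le EU+M(2x/n)^{1/2},\qquad U\le2EU+C\{\|F\|(x/n)^{1/2}+Mx/n\}.$$
The first is the bounded differences inequality. The second follows from Bousquet (2002).

**(T2)** Consider a sum of $n$ independent, centered, uniformly bounded variables whose variance is at least a constant times $n$. The standardized sum exceeds $t$ in absolute value with probability $2\{1-\Phi(t)\}\{1+o(1)\}$, uniformly for $0\le t=o(n^{1/6})$. This is Cramér's theorem (Petrov, 1975, Chapter VIII).

**Lemma 1.** *Assume B1–B4 and $\|\beta\|_1=O(\lambda_n)$. Let $(A_j,\bar S_j)$ denote either $(u_j,S_j)$ or $(v_j,\tilde S_j)$, and suppose that $\min_j\|A_j\|$ is bounded away from zero. Put $r_n=n^{-1/2}+\|\beta\|_1$. Then*
$$\max_j\left|\bar S_j-\frac{\sqrt n\,\{\mathbb P_nA_j\psi(\varepsilon)+\langle A_j,fX^\top\beta\rangle\}}{\{\tau(1-\tau)\}^{1/2}\|A_j\|}\right|=O_p\big\{\sqrt{\log d}\,(\epsilon_n+\lambda_n+r_n^{1/2})\big\}.$$

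*Proof.* Put $\psi_\delta=\psi(\varepsilon+X^\top\beta-Z^\top\delta)$ and $\hat\delta=\hat\alpha-\alpha$, so that $\hat\psi=\psi_{\hat\delta}$.

**Step 1: the weights.** A monomial $H$ of degree $m$ in $(W,f)$ is bounded by $K^m$, and there are at most $(q+d+1)^m$ such monomials. Apply the first tail bound in (T1) with $x=2(m+1)\log(q+d+1)$, and sum the failure probabilities over $H$ and $m$. With probability tending to one, for all $m$ and $H$,
$$|(\mathbb P_n-P)H|+\sup_\delta|(\mathbb P_n-P)H\psi_\delta|\le C(2K)^m\lambda_n . \tag{S.6}$$

When $\epsilon_n$ is small,
$$\hat f-f=f\sum_{m\ge1}\{-fW^\top(\hat\theta-\theta)\}^m .$$
The $m$th term is a combination of monomials of degree $2m+1$, whose coefficients have absolute sum at most $\epsilon_n^m$. Hence $\|\hat f-f\|_\infty=O_p(\epsilon_n)$, and (S.6) gives
$$\max_l\sup_\delta|(\mathbb P_n-P)(\hat f-f)W_l\psi_\delta|=O_p(\epsilon_n\lambda_n).$$

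Write $A_j=f^kX_j-fZ^\top c_j$, with $k=0$ for $u_j$ and $k=1$ for $v_j$. Its sample version is $\hat A_j=\hat f^kX_j-\hat fZ^\top\hat c_j$. The eigenvalues of $E(f^2ZZ^\top)$ are bounded away from zero, so the $c_j$ are bounded. The bounds above give, uniformly in $j$,
$$\|\hat c_j-c_j\|_2+\|\hat A_j-A_j\|_\infty+\big|\mathbb P_n\hat A_j^2-\|A_j\|^2\big|=O_p(\epsilon_n+\lambda_n), \tag{S.7}$$
$$\sup_\delta|(\mathbb P_n-P)(\hat A_j-A_j)\psi_\delta|=O_p\{(\epsilon_n+\lambda_n)\lambda_n\}. \tag{S.8}$$

**Step 2: the nuisance fit.** Almost surely at most $q$ residuals vanish, so the subgradient condition gives $\mathbb P_nZ\hat\psi=O(1/n)$. By (T1), $PZ\hat\psi=O_p(n^{-1/2})$. Also $PZ\psi_0=O(\|\beta\|_1)$.

By B2, the error density is at least $a/2$ on a fixed neighborhood of zero. For small $\|\beta\|_1$, this and monotonicity along rays give
$$\delta^\top PZ(\psi_0-\psi_\delta)\ge c\min(\|\delta\|_2^2,\|\delta\|_2).$$
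Consequently
$$\min(\|\hat\delta\|_2,1)\le C\|\beta\|_1+O_p(n^{-1/2}), \tag{S.9}$$
and so $\hat\delta=O_p(r_n)$.

**Step 3: the numerator.** Taylor expansion gives
$$E(\psi_\delta\mid W)=f(X^\top\beta-Z^\top\delta)+O(\|\beta\|_1^2+\|\delta\|_2^2).$$
Since $A_j$ is orthogonal to $fZ$, (S.7) yields
$$P\hat A_j\hat\psi=\langle A_j,fX^\top\beta\rangle+O_p\{(\epsilon_n+\lambda_n)\lambda_n\}.$$

Fix $L$. For $\|\delta\|_2\le Lr_n$, the functions $A_j\{\psi_\delta-\psi(\varepsilon)\}$ have envelope $C\,I(|\varepsilon|\le Cr_n)$. The second tail bound in (T1), with $x=2\log d$, gives
$$\max_j|(\mathbb P_n-P)A_j\{\hat\psi-\psi(\varepsilon)\}|=O_p(r_n^{1/2}\lambda_n+\lambda_n^2).$$
Combining these bounds with (S.8) and $PA_j\psi(\varepsilon)=0$, we get
$$\mathbb P_n\hat A_j\hat\psi=\mathbb P_nA_j\psi(\varepsilon)+\langle A_j,fX^\top\beta\rangle+O_p\{\lambda_n(\epsilon_n+\lambda_n+r_n^{1/2})\}$$
uniformly in $j$. The leading terms are uniformly $O_p(\lambda_n)$, by Hoeffding's inequality. Dividing by the denominator and using (S.7) completes the proof. ∎

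The variable $\sqrt n\,\mathbb P_nA_j\psi(\varepsilon)$ is $O_p(1)$ along any deterministic sequence of indices. Hence either test has power tending to one if, for some fixed $c>0$, the drift of one of its scores exceeds $(\sqrt2+c)\sqrt{\log d}$ in absolute value.

### S3. Proofs of Theorems 1–3

Take a configuration, scaled so that the masses sum to one, $\|x\|=1$ and $a\le f\le\kappa a$. Draw an atom $G$ according to the masses. Let $\xi,X_2,\dots,X_d$ be uniform random signs, and let $\varepsilon_0$ be as in (2.3), all independent. The *model of the configuration* is
$$X_1=\xi x_G,\qquad Z=(1,\ 1/f_G,\ \xi z_G)^\top,\qquad Y=\beta_1X_1+\varepsilon_0/f_G .$$

Functions odd in $\xi$ are orthogonal to functions of $G$. It follows that B1–B3 hold for some $K$, that $u_1=\xi u_G$, and that $u_j=X_j$ for $j\ge2$. Also $1/f=Z_2$.

**Lemma 2.** *Consider the model of a configuration.*

*(i) Suppose that B4 holds, $\beta_1=b\lambda_n$, and $|b\langle u,fx\rangle|<\{2\tau(1-\tau)\}^{1/2}\|u\|$. Then $P(T_n>t_n)\to\gamma$.*

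*(ii) Suppose that the configuration is blind, the weights are known, and $\beta_1\neq0$ is fixed and sufficiently small. Then $P(T_n>t_n)\to0$.*

*Proof.* (i) By Lemma 1, $P(S_1^2>t_n)\to0$. For $j\ge2$, put
$$N_j=\{n\tau(1-\tau)\}^{-1/2}\sum_iX_{ij}\hat\psi_i .$$
For these indices $c_j=0$. The proof of Lemma 1 also gives $\mathbb P_n\hat fZ\hat\psi=O_p(\lambda_n)$ and $\max_{j\ge2}|N_j|=O_p(\sqrt{\log d})$. By (S.7) and B4,
$$\max_{j\ge2}|S_j^2-N_j^2|=O_p\{(\epsilon_n+\lambda_n)\log d\}=o_p(1).$$

The vector $\hat\psi$ depends only on $(Y_i,Z_i)_{i\le n}$. Given these data, $N_2,\dots,N_d$ are independent and identically distributed. Since $\psi^2=\tau(1-\tau)+(2\tau-1)\psi$ and $|\sum_i\hat\psi_i|\le q$, their variance is $1+O(1/n)$. By (T2),
$$d\,P\{N_j^2>t_n+o(1)\mid Y,Z\}\to-\log(1-\gamma).$$
The rejection probability therefore tends to $\gamma$.

(ii) The bound (S.9) holds for small fixed $\beta_1$, and (S.7) does not involve $\beta_1$. The density of $\varepsilon_0$ is constant near zero. So, with probability tending to one, $\hat\delta$ lies in the region where
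$$E(\psi_\delta\mid W)=f(\beta_1X_1-Z^\top\delta)$$
holds exactly. Blindness then gives $Pu_1\hat\psi=0$. By (T1) and $\hat c_1-c_1=O_p(n^{-1/2})$, we get $\mathbb P_n\hat u_1\hat\psi=O_p(n^{-1/2})$. Thus $S_1=O_p(1)$.

On the other hand, $PZ\hat\psi=o_p(1)$ implies
$$\beta_1\mathbb P_nX_1\hat\psi=P\{f(\beta_1X_1-Z^\top\hat\delta)^2\}+o_p(1)\ge a\beta_1^2(1-R^2)+o_p(1).$$
Let $\hat\Pi$ be the orthogonal projector in $\mathbb R^n$ onto the columns of $(f_iZ_i^\top)$. The last two bounds show that $n^{-1}|X_{\cdot1}^\top\hat\Pi\hat\psi|$ is bounded away from zero with probability tending to one. By the Cauchy–Schwarz inequality, so is $n^{-1}\|\hat\Pi\hat\psi\|_2^2$. Hence, for some $c\in(0,1)$,
$$\|(I-\hat\Pi)\hat\psi\|_2^2\le(1-c)\,n\tau(1-\tau)$$
with probability tending to one.

For $j\ge2$, the numerator of $S_j$ is $X_{\cdot j}^\top(I-\hat\Pi)\hat\psi$. Apply Hoeffding's inequality given $(Y,Z)$, and use (S.7) for the denominator. This gives $\max_{j\ge2}S_j^2\le(2-c)\log d$ with probability tending to one. Since $t_n/\log d\to2$, the result follows. ∎

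*Proof of Theorem 1.* Model (2.3) is the model of the configuration with $x=1$ and
$$u=\tfrac12(1+\sqrt2,\ 1,\ 1-\sqrt2).$$
The three vectors
$$z,\qquad ufz=\tfrac14(-1,1,-1),\qquad fu=\tfrac12(\sqrt2-1,\ 1,\ -1-\sqrt2)$$
all have mean zero under the masses $(1/4,1/2,1/4)$. So this is a blind configuration with $R=0$, and Lemma 2 gives (i) and (ii).

We now check A1–A5, which refer to the true weights.

- A1 holds because $q=3$ and the markers are centered and bounded.
- A2 holds because the projected markers have identity correlation matrix. Indeed, the law of the data is unchanged when any column $j\ge2$ changes sign.
- A3 holds because the conditional density is one of three fixed smooth densities, each positive at zero.
- A4 holds because the conditional $\nu$th quantile is $\beta_1X_1+(\nu-\tau)Z_2$ for $\nu$ in a fixed neighborhood of $\tau$.
- For A5, bounded convergence gives $E\hat u_{i1}^2=E\,\mathbb P_n\hat u_1^2\to\|u\|^2>0$. Hence $E(f_i\hat u_{i1}^2)/\{\tau(1-\tau)E\hat u_{i1}^2\}^{1/2}$ is bounded away from zero, and A5 holds for large $|b|$. ∎

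*Proof of Theorem 2.* For (i), apply Proposition 1 with $x=X_j$. This gives $\|u_j\|\ge c/\kappa$, so Lemma 1 applies. Applying it with $x=X^\top b$ gives
$$\sum_jb_j\langle u_j,fX^\top b\rangle\ge ca\|b\|_2^2/K .$$
Since $\|u_j\|\le1$,
$$\max_j\frac{|\langle u_j,fX^\top b\rangle|}{\|u_j\|}\ge\frac{ca\|b\|_2^2}{K\|b\|_1}.$$
For large $C$, the drift (2.2) of some score thus exceeds $2\sqrt{\log d}$ in absolute value. Part (ii) follows from Proposition 1 and Lemma 2. ∎

*Proof of Theorem 3.* By Proposition 1, Lemma 1 applies. By Proposition 2, the drift of the active marker is at least $\{|b|e(\kappa)/b_0\}(2\log d)^{1/2}$ in absolute value. This proves (i).

For (ii) with $\kappa>7+4\sqrt3$, apply Lemma 2(i) to the configuration in Proposition 2. For smaller $\kappa$, take $Z=1$, $f\equiv a$ and independent random signs as markers. The proof of Lemma 2(i) applies unchanged, with $u=x=1$. ∎

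### S4. Proof of Theorem 4

(i) We have $\|v_j\|\ge a(1-R^2)^{1/2}$, so Lemma 1 applies. Under the null hypothesis $r_n=n^{-1/2}$, and B1 and B4 make the remainder $o_p\{(\log d)^{-1/2}\}$. The size bound follows from (T2) and a union bound.

Under the alternative, $\langle v_j,fX_j\rangle=\|v_j\|^2$. The drift is then at least $(1+\eta)(2\log d)^{1/2}$ in absolute value, and the power tends to one.

(ii) **Step 1: the error law.** Consider the density proportional to
$$\exp\{-(\tau-\tfrac12)y-\tfrac12(y^2+h^2)^{1/2}\}.$$
As $h\to0$, it converges uniformly and in $L^1$ to an asymmetric Laplace density. Its $\tau$th quantile tends to zero. Its value at that quantile and its Fisher information both tend to $\tau(1-\tau)$.

Fix a small $h$, then shift and rescale. This gives a density $g=e^{-V}$ with $\tau$th quantile zero and $g(0)=1$. The first three derivatives of $V$ are bounded, and the Fisher information satisfies $\mathcal I\le(1+\eta)/\{\tau(1-\tau)\}$. Let $\zeta\sim g$ be independent of $W$. The error $\varepsilon=\zeta/f$ satisfies B2 for some $K$.

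**Step 2: the hypotheses.** Write $v_j=f(X_j-Z^\top c_j)$ and $\beta_j=(1-\eta)\beta_j^*$. Under $P_0$ let $Y=\varepsilon$. Under $P_j$ let $Y=\beta_j(X_j-Z^\top c_j)+\varepsilon$. The likelihood ratios are
$$L_j=\prod_i\frac{g(f_iY_i-\beta_jv_{ij})}{g(f_iY_i)} .$$
Put $t=(1-\eta)^2\tau(1-\tau)\mathcal I$. Then $t<1$ and $n\mathcal I\beta_j^2\|v_j\|^2=2t\log d$.

The $v_j$ are bounded and $n\lambda_n^3\to0$. Taylor expansion therefore shows that, under $P_j$, $\log L_j$ has mean $t\log d+o(1)$ and variance $O(\log d)$. Fix $t'\in(t,1)$ and put $\tilde L_j=\min(L_j,d^{t'})$. Chebyshev's inequality gives, uniformly in $j$,
$$E_0(L_j-\tilde L_j)\le P_j(L_j>d^{t'})\to0 .$$

**Step 3: the second moment.** Uniformly in $y$, we have $g(y-h)/g(y)-1=hV'(y)+O(h^2)$, and the left side has mean zero under $g$. Put $\rho_{jk}=\langle v_j,v_k\rangle/(\|v_j\|\|v_k\|)$. Then
$$E_0L_jL_k=\{1+\mathcal I\beta_j\beta_k\langle v_j,v_k\rangle+O(\lambda_n^3)\}^n\le\exp\{2|\rho_{jk}|\log d+o(1)\}.$$

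Since $\|\sum_jb_jv_j\|\le\kappa a\|X^\top b\|$, the matrix $(\rho_{jk})$ has bounded operator norm. Hence $\sum_k\rho_{jk}^2\le C$. For each $j$, at most $C(\log d)^4$ indices $k$ have $|\rho_{jk}|>(\log d)^{-2}$. For those pairs we use $E_0\tilde L_j\tilde L_k\le d^{t'}$. It follows that
$$E_0\Big(d^{-1}\sum_j\tilde L_j\Big)^2\le1+o(1)+Cd^{t'-1}(\log d)^4=1+o(1).$$

The average of the $\tilde L_j$ has mean tending to one, so it converges to one in $L^2(P_0)$. By Step 2, $d^{-1}\sum_jL_j\to1$ in $L^1(P_0)$. Therefore $d^{-1}\sum_jE_j\phi_n=E_0\phi_n+o(1)$ for every sequence of tests. ∎
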